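# Gauges of Smooth and/or Strongly Convex Sets via Centered Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Liu and Grimmer that local smoothness and strong convexity pass from a convex set to its squared Minkowski gauge. We obtain their sharp constants under their hypotheses, with no symmetry, boundedness, or differentiability assumed. The proof compares the set with an ellipsoid centered at the origin. The squared gauge of this ellipsoid is a quadratic form, so it is itself the required quadratic bound, and no Hessian has to be computed. The constants are the eigenvalues of a $2\times2$ matrix, and the same ellipsoid shows that they cannot be improved.

**Keywords:** Minkowski Gauges, Smoothness, Strong Convexity, Osculating Ellipsoids

## 1 Introduction

We consider a closed convex set $S$ in a finite-dimensional Euclidean space $\mathcal E$, with $0\in\operatorname{int}S$, together with the functions
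$$\gamma_S(x):=\inf\{t>0\mid x\in tS\},\qquad f:=\tfrac12\gamma_S^2 .$$
The constraint $x\in S$ is equivalent to $f(x)\le\frac12$, so first-order methods can treat it without projections by working with $f$. Their speed then depends on the smoothness and strong convexity of $f$.

Informally, $S$ is $\alpha$-strongly convex if it lies inside its tangent balls of radius $1/\alpha$, and $\beta$-smooth if it contains its tangent balls of radius $1/\beta$. The main theorems of Liu and Grimmer [1, Theorems 11 and 12] transfer each property from $S$ to $f$, point by point and with the best constant. Their accelerated convergence rates are applications of these theorems.

Tangent balls are generally not centered at the origin, which makes their gauges awkward to work with. We replace each ball by a centered ellipsoid with the same curvature at the point of contact.

**Our Contributions.** The statements below are those of [1]. Our contribution is a simpler proof.

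1. **One Comparison for Both Theorems.** Three elementary facts about one quadratic form (Lemma 7) give both local theorems and their tightness.
2. **Direct Global Bounds.** A classical one-dimensional convexity test (Lemma 8) gives both global corollaries.

Only textbook properties of gauges and convex functions are used without proof.

**Outline.** After a comparison with earlier proofs, Section 2 fixes the definitions. Section 3 states the results, introduces the ellipsoids, and ends with the proofs.

### 1.1 Related Works

**Proofs through Gauges of Balls.** The closest work is [1], from which we keep the strategy of comparing $S$ with a model set at one boundary point. There the model is the tangent ball. Its gauge is found by solving a quadratic equation, in two cases according to whether the origin lies on the sphere. The squared gauge is differentiated twice in each case, and a lemma on rank-two matrices gives the spectrum. Recession directions are handled with a further model set. The global bounds use an iterative improvement of smoothness constants, a theorem on pointwise Lipschitz maps, and Fenchel conjugation. Of these steps, only a $2\times2$ eigenvalue computation remains here.

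Azagra, Drake, and Hajłasz [2, Proposition 2.4] treat global strong convexity of the squared gauge, also by differentiating the gauge of a ball twice. That proposition does not address smoothness or the pointwise constants.

**Proofs through Duality.** Molinaro [3] proves a global result in which strong convexity is measured in the gauge of the set itself. His argument passes to the polar, bounds a Hessian, and removes differentiability assumptions by smooth approximation.

**Osculating Ellipsoids.** The centered osculating ellipsoid is classical in Finsler geometry, where it is called the osculating indicatrix [4, 5]. For a twice differentiable gauge it is defined by the Hessian of $f$. Accordingly, the matrix of our form (6) is the Hessian computed in [1]. The simplification comes from reversing the order: we write the form down first and check its contact with the ball by expanding a square.

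**Local Support and Convexity.** Lemma 8 is a standard functional counterpart of Tietze-type local support criteria for convex sets. See [6, 7] for results of this kind.

## 2 Preliminaries on Gauges, Smoothness, and Strong Convexity

The gauge $\gamma_S$ is finite, continuous, and sublinear, with $S=\{\gamma_S\le1\}$ and $\operatorname{bdry}S=\{\gamma_S=1\}$. In particular, $f$ is convex. Put
$$R:=\inf\{\|x\|\mid x\notin S\},\qquad D:=\sup\{\|x\|\mid x\in S\}.$$
Both lie in $(0,\infty]$. With the convention $1/\infty=0$,
$$\|z\|/D\le\gamma_S(z)\le\|z\|/R. \tag{1}$$

**Smooth and Strongly Convex Functions.** Following [1], $f$ is *$\mu$-strongly convex w.r.t. $(y,g)$* if $g\in\partial f(y)$ and, for each $\tilde\mu<\mu$,
$$f(y+v)\ge f(y)+g^Tv+\tfrac{\tilde\mu}{2}\|v\|^2\quad\text{for all small }v.$$
It is *$L$-smooth w.r.t. $(y,g)$* if $g=\nabla f(y)$ and, for each $\tilde L>L$,
$$f(y+v)\le f(y)+g^Tv+\tfrac{\tilde L}{2}\|v\|^2\quad\text{for all small }v.$$
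The *global* notions require these bounds for all $y$, $v$, and $g\in\partial f(y)$. As is standard, global $\mu$-strong convexity amounts to convexity of $f-\frac\mu2\|\cdot\|^2$. For differentiable $f$, global $L$-smoothness amounts to convexity of $\frac L2\|\cdot\|^2-f$.

**Smooth and Strongly Convex Sets.** Let $\bar y\in\operatorname{bdry}S$, and let $\zeta$ be a unit normal there, so $\zeta^T(x-\bar y)\le0$ for all $x\in S$. The closed tangent ball of curvature $c>0$ is
$$B_c:=B(\bar y-\zeta/c,\,1/c)=\{\bar y+u\mid c\|u\|^2\le-2\zeta^Tu\}. \tag{2}$$
These balls shrink as $c$ grows. We say that an inclusion holds *near $\bar y$* if it holds after both sides are intersected with some neighborhood of $\bar y$. Again following [1], the set $S$ is

- *$\alpha$-strongly convex w.r.t. $(\bar y,\zeta)$* if $S\subseteq B_c$ near $\bar y$ for each $c\in(0,\alpha)$;
- *$\beta$-smooth w.r.t. $(\bar y,\zeta)$* if $B_c\subseteq S$ near $\bar y$ for each $c>\beta$.

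The *global* notions require $S\subseteq B_\alpha$, respectively $B_\beta\subseteq S$, for every pair $(\bar y,\zeta)$. They imply the local ones.

## 3 The Structure of Squared Gauges

Given $y$ with $\gamma_S(y)>0$, let $\bar y:=y/\gamma_S(y)$ and let $\zeta$ be a unit normal to $S$ at $\bar y$. Write
$$h:=\zeta^T\bar y,\qquad d:=\|\bar y\|,\qquad g:=\gamma_S(y)\,\zeta/h .$$
Since $h=\max_{x\in S}\zeta^Tx$, we have $0<R\le h\le d\le D$. For $\kappa>0$, define
$$\lambda_\pm(\kappa):=\frac{h+\kappa d^2\pm\sqrt{(h+\kappa d^2)^2-4\kappa h^3}}{2h^3}. \tag{3}$$
These two numbers depend continuously on $\kappa$ and are determined by
$$\lambda_-+\lambda_+=\frac{h+\kappa d^2}{h^3},\qquad \lambda_-\lambda_+=\frac{\kappa}{h^3}. \tag{4}$$
Lemma 7 shows that they are real and positive. The two main theorems are proved together in Section 3.3.1.

**Theorem 1** ([1, Theorem 11]). *Let $S$ be closed and convex with $0\in\operatorname{int}S$, let $y\in\mathcal E$, and let $\alpha\in(0,\infty)$.*

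1. *If $\gamma_S(y)>0$ and $S$ is $\alpha$-strongly convex w.r.t. $(\bar y,\zeta)$, then $g\in\partial f(y)$ and $f$ is $\lambda_-(\alpha)$-strongly convex w.r.t. $(y,g)$.*
2. *If $y=0$, then $\partial f(0)=\{0\}$ and $f$ is $1/D^2$-strongly convex w.r.t. $(0,0)$.*
3. *If $\gamma_S(y)=0$ and $y\ne0$, then $f$ has no positive strong convexity constant at $y$.*

**Theorem 2** ([1, Theorem 12]). *Let $S$ be closed and convex with $0\in\operatorname{int}S$, let $y\in\mathcal E$, and let $\beta\in(0,\infty)$.*

1. *If $\gamma_S(y)>0$ and $S$ is $\beta$-smooth w.r.t. $(\bar y,\zeta)$, then $\nabla f(y)=g$ and $f$ is $\lambda_+(\beta)$-smooth w.r.t. $(y,g)$.*
2. *If $\gamma_S(y)=0$, then $\partial f(y)=\{0\}$ and $f$ is $1/R^2$-smooth w.r.t. $(y,0)$.*

Bounding $\lambda_+$ by the sum in (4), and then using the product, gives the simpler estimates
$$\lambda_+(\beta)\le\frac{h+\beta d^2}{h^3},\qquad \lambda_-(\alpha)\ge\frac{\alpha}{h+\alpha d^2}. \tag{5}$$
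They lead to the following global bounds, proved in Section 3.3.2.

**Corollary 3.** *If $S$ is bounded and globally $\alpha$-strongly convex, then $f$ is globally $\frac{\alpha}{D+\alpha D^2}$-strongly convex.*

**Corollary 4.** *If $S$ is bounded and globally $\beta$-smooth, then $f$ is globally $\frac{R+\beta D^2}{R^3}$-smooth.*

### 3.1 Example: Centered Ellipsoids

Take any $\kappa>0$, point $\bar y$, and unit vector $\zeta$ with $h=\zeta^T\bar y>0$. Put $\ell(x):=\zeta^Tx/h$, so that $\ell(\bar y)=1$. Each $x$ splits into a radial part $\ell(x)\bar y$ and a tangential part $x-\ell(x)\bar y\in\zeta^\perp$. Weighting the two parts separately, define
$$Q_\kappa(x):=\ell(x)^2+\frac\kappa h\,\|x-\ell(x)\bar y\|^2,\qquad E_\kappa:=\{x\mid Q_\kappa(x)\le1\}. \tag{6}$$
The form $Q_\kappa$ is positive definite, and the ellipsoid $E_\kappa$ has squared gauge $Q_\kappa$. Since $Q_\kappa(\bar y)=1$ and $\ell\le1$ on $E_\kappa$, the point $\bar y$ is on its boundary with normal $\zeta$.

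### 3.2 Tightness and Converses

These ellipsoids attain both constants, for any prescribed values $0<h\le d$. For completeness, we also include the converses from [1]. Both statements are proved in Section 3.3.3.

**Theorem 5.** *Let $\dim\mathcal E\ge2$. The set $E_\kappa$ is both $\kappa$-strongly convex and $\kappa$-smooth w.r.t. $(\bar y,\zeta)$. The Hessian of $\frac12\gamma_{E_\kappa}^2$ has smallest eigenvalue $\lambda_-(\kappa)$ and largest eigenvalue $\lambda_+(\kappa)$.*

**Theorem 6.** *Let $\gamma_S(y)>0$ and $w\in\partial f(y)$. Then $\zeta=w/\|w\|$ is a unit normal to $S$ at $\bar y$. If $f$ is $\mu$-strongly convex (respectively $L$-smooth) w.r.t. $(y,w)$, then $S$ is $\mu h$-strongly convex (respectively $Lh$-smooth) w.r.t. $(\bar y,\zeta)$.*

### 3.3 Proofs of the Theorems on Squared Gauges

**Lemma 7.** *The form (6) has the following properties.*

*(a) $Q_\kappa(s\bar y+v)=s^2+2s\,\ell(v)+Q_\kappa(v)$ for all $s\in\mathbb R$ and $v\in\mathcal E$.*

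*(b) $\lambda_-(\kappa)\|v\|^2\le Q_\kappa(v)\le\lambda_+(\kappa)\|v\|^2$ for all $v$. Both constants are positive, and both are attained if $\dim\mathcal E\ge2$.*

*(c) Near $\bar y$, we have $B_c\subseteq E_\kappa$ if $c>\kappa$, and $E_\kappa\subseteq B_c$ if $0<c<\kappa$.*

*Proof.* (a) Adding $s\bar y$ to $v$ increases $\ell(v)$ by $s$ and leaves $v-\ell(v)\bar y$ unchanged.

(b) If $\mathcal E$ is a line, embed it in a plane. Choose orthonormal coordinates with $\zeta=e_1$ and $\bar y=he_1+pe_2$, so that $d^2=h^2+p^2$. Then
$$Q_\kappa(v)=\frac{v_1^2}{h^2}+\frac\kappa h\Big(v_2-\frac phv_1\Big)^2+\frac\kappa h\sum_{i\ge3}v_i^2 .$$
In the first two coordinates this has the positive definite matrix
$$\frac1{h^3}\begin{pmatrix}h+\kappa p^2&-\kappa hp\\-\kappa hp&\kappa h^2\end{pmatrix}.$$
Its trace and determinant are the two quantities in (4), so its eigenvalues are $\lambda_\pm(\kappa)$. The remaining coefficient $\kappa/h$ is a diagonal entry of this matrix, so it lies between them.

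(c) Applying (a) with $s=1$ and expanding $\|u-\ell(u)\bar y\|^2$ gives
$$h\big(Q_\kappa(\bar y+u)-1\big)=\kappa\|u\|^2+2\big(1+\varepsilon(u)\big)\zeta^Tu,\qquad \varepsilon(u):=\frac{(h+\kappa d^2)\ell(u)-2\kappa\bar y^Tu}{2h}.$$
Since $\varepsilon(u)\to0$ as $u\to0$, all small $u$ satisfy
$$\bar y+u\in E_\kappa\iff\frac{\kappa}{1+\varepsilon(u)}\,\|u\|^2\le-2\zeta^Tu .$$
This is the inequality in (2), with $c$ replaced by a coefficient tending to $\kappa$. Both inclusions follow. ∎

#### 3.3.1 Proof of Theorems 1 and 2

First suppose $\gamma_S(y)>0$. Lemma 7(a) with $s=\gamma_S(y)$ reads
$$\tfrac12Q_\kappa(y+v)=f(y)+g^Tv+\tfrac12Q_\kappa(v). \tag{7}$$

**Strong convexity.** Take $0<\kappa<c<\alpha$. By hypothesis and Lemma 7(c), we have $S\subseteq B_c\subseteq E_\kappa$ near $\bar y$. As $z\to y$, the point $z/\gamma_S(z)\in S$ tends to $\bar y$, so it eventually lies in $E_\kappa$. Thus $\gamma_S^2\ge Q_\kappa$ near $y$. By (7) and Lemma 7(b),
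$$f(y+v)\ge f(y)+g^Tv+\tfrac12\lambda_-(\kappa)\|v\|^2\quad\text{for all small }v.$$
In particular, $y$ is a local minimizer, hence a global one, of the convex function $z\mapsto f(z)-g^Tz$. So $g\in\partial f(y)$. Any $\tilde\mu<\lambda_-(\alpha)$ is below $\lambda_-(\kappa)$ once $\kappa$ is close to $\alpha$, which proves Theorem 1(1).

**Smoothness.** Take $\beta<c<\kappa$. Now $E_\kappa\subseteq B_c\subseteq S$ near $\bar y$. As $z\to y$, the point $z/\sqrt{Q_\kappa(z)}\in E_\kappa$ tends to $\bar y$, so it eventually lies in $S$. Thus $\gamma_S^2\le Q_\kappa$ near $y$. By (7) and Lemma 7(b),
$$r(v):=f(y+v)-f(y)-g^Tv\le\tfrac12\lambda_+(\kappa)\|v\|^2\quad\text{for all small }v.$$
Convexity gives $r(v)\ge-r(-v)$, so $r(v)=O(\|v\|^2)$ and $\nabla f(y)=g$. Any $\tilde L>\lambda_+(\beta)$ exceeds $\lambda_+(\kappa)$ once $\kappa$ is close to $\beta$, which proves Theorem 2(1).

**Points with $\gamma_S(y)=0$.** Subadditivity and (1) give $\gamma_S(y+v)\le\gamma_S(v)\le\|v\|/R$. Hence
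$$0\le f(y+v)\le\frac{\|v\|^2}{2R^2}.$$
This shows that $\nabla f(y)=0$ and proves Theorem 2(2). At $y=0$, (1) also gives $f(v)\ge\|v\|^2/(2D^2)$, which proves Theorem 1(2). If $y\ne0$, then $f$ vanishes on the ray through $y$, which proves Theorem 1(3). ∎

#### 3.3.2 Proof of Corollaries 3 and 4

**Lemma 8.** *Let $\phi:\mathcal E\to\mathbb R$ be continuous. Suppose that for every $y$ there is a vector $w$ with $\phi(y+v)\ge\phi(y)+w^Tv$ for all small $v$. Then $\phi$ is convex.*

*Proof.* Suppose $\phi$ exceeds its chord somewhere on a segment. Subtracting the chord gives a continuous $\psi:[0,1]\to\mathbb R$ that vanishes at both ends and has a positive maximum. Let $t\in(0,1)$ be its smallest maximizer. An affine function touches $\psi$ at $t$ and lies below it nearby. This affine function has a local maximum at $t$, so it is constant. Hence $\psi=\psi(t)$ near $t$, contradicting the choice of $t$. ∎

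Let $\mu$ and $L$ be the constants in the two corollaries. By (5) and $R\le h\le d\le D$, every pair $(\bar y,\zeta)$ has $\lambda_-(\alpha)\ge\mu$ and $\lambda_+(\beta)\le L$. Since $S$ is bounded, $\gamma_S$ vanishes only at the origin, where the local constants satisfy $1/D^2\ge\mu$ and $1/R^2\le L$.

For Corollary 3, Theorem 1 therefore shows that $f-\frac{\tilde\mu}2\|\cdot\|^2$ satisfies the hypothesis of Lemma 8 for every $\tilde\mu<\mu$. For Corollary 4, Theorem 2 shows that $f$ is differentiable and that $\frac{\tilde L}2\|\cdot\|^2-f$ satisfies that hypothesis for every $\tilde L>L$. These functions are thus convex, and so are their limits as $\tilde\mu\uparrow\mu$ and $\tilde L\downarrow L$. ∎

#### 3.3.3 Proof of Theorems 5 and 6

Since $\gamma_{E_\kappa}^2=Q_\kappa$, Theorem 5 is parts (b) and (c) of Lemma 7.

For Theorem 6 we use the sublevel set argument of [1]. By homogeneity, we may divide $y$ and $w$ by $\gamma_S(y)$ and so assume $y=\bar y$. On $t>0$, the function $f(t\bar y)-tw^T\bar y=t^2/2-tw^T\bar y$ is minimized at $t=1$. Hence $w^T\bar y=1$ and $w=\zeta/h$. This vector is normal to $S$ at $\bar y$ because $S=\{x\mid f(x)\le f(\bar y)\}$. By (2),
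$$\bar y+u\in B_c\iff w^Tu+\frac{c}{2h}\|u\|^2\le0 .$$
For small $u$, this quadratic is at most $f(\bar y+u)-f(\bar y)$ in the strongly convex case with $c<\mu h$. It is at least $f(\bar y+u)-f(\bar y)$ in the smooth case with $c>Lh$. These bounds give $S\subseteq B_c$ and $B_c\subseteq S$ near $\bar y$, respectively. ∎

## 4 Conclusion

At a boundary point, tangent balls and centered ellipsoids test curvature equally well. With the ellipsoids, a local inclusion of sets becomes a quadratic bound on the squared gauge by homogeneity alone. This recovers the structural theorems of [1] with unchanged hypotheses and constants, so the proof can be substituted directly into the convergence analysis given there.
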